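# Efficient estimation of Hilbertian varying coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the general varying coefficient model for a response in a separable Hilbert space. Smooth backfitting estimates each component map with the limit covariance of an unweighted smoother that knows the other components. We reduce this covariance, at almost every point, to an inverse information operator or below. We assume bounded predictors with a density bounded away from zero and infinity, twice continuously differentiable components, and a bounded conditional error moment of order above two. For mean-zero errors the new operator is a harmonic mean of conditional covariance operators. For errors known to be conditionally symmetric, or independent of the predictors, it is an inverse Fisher information. No error density or spectral condition is needed. We also bound the integrated risk over a second-order Sobolev ball of known radius with an explicit constant. This constant is minimax for independent errors. Under a semicontinuity condition it is also minimax for conditionally symmetric or Gaussian errors.

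**Keywords and phrases:** Hilbertian response, Varying coefficient model, Adaptive estimation, Fisher information, Pinsker constant.

## 1. INTRODUCTION

A regression map of several predictors can be estimated with univariate accuracy when it is built from univariate pieces. For additive models this is achieved by the smooth backfitting method of Mammen et al. (1999). Lee et al. (2012a,b) carried the method over to varying coefficient models, and Jeon and Park (2020) to Hilbertian responses. Lee, Park, Hong and Kim (2022), cited below as LPHK, treated Hilbertian responses in a model where a predictor may act both linearly and nonlinearly. Their Theorem 2 gives the rate $n^{-2/5}$ in the interior and $n^{-1/5}$ near the boundary. Their Theorem 3 gives a Gaussian limit law.

For Hilbertian additive models, local polynomial fitting removes the boundary effect and the design-dependent bias (Jeon et al., 2022). Other developments admit imperfectly observed variables (Jeon and Van Bever, 2022) and responses in metric spaces (Choi et al., 2026). To our knowledge, the limit covariance obtained for Hilbertian component maps has remained the *oracle covariance*, that of an unweighted smoother which is given the other components.

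In this paper we improve on the oracle covariance and determine how far one can go. The conditions we place on the design, the error moments and the smoothness follow from those of Theorem 3 in LPHK.

Theorem 1 replaces the oracle operator $V_j^0(x)$ by an operator $V_j(x)\preceq V_j^0(x)$, at almost every $x$. In an additive model the two differ whenever the error covariance, given $X_j=x$, varies with the other predictors. For errors known to be independent of the predictors, they differ for every non-Gaussian law.

Theorem 2 bounds the mean integrated squared error over a Sobolev ball of squared radius $L$ by
$$
(5L)^{1/5}\Big(\frac{2}{3\pi n}\int_0^1\operatorname{tr}V_j(x)\,dx\Big)^{4/5}+o(n^{-4/5}).
$$
For independent errors no estimator does better, even if it knows the laws of the design and the error. The same holds for conditionally symmetric or Gaussian errors under a semicontinuity condition. The constant can be zero even for Gaussian errors with injective covariance operators. In that case the rate $n^{-2/5}$ itself is beaten.

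The closest earlier results concern real responses. The form of the constant is due to Pinsker (1980); see Nussbaum (1985), Golubev and Nussbaum (1990) and Efromovich (1996) for regression. Horowitz et al. (2006) and Wahl (2014) transferred univariate constants to additive models. Efromovich (2013) obtained a constant involving a harmonic mean of variances. Adaptation to an unknown error density goes back to Stone (1975) and Bickel (1982). It was brought to smoothing by Linton and Xiao (2007) and to varying coefficient models by Chen et al. (2015).

Those methods do not transfer directly. In infinite dimension there is no Lebesgue density, and inverse covariance operators are unbounded, with domains that may have only zero in common. We therefore keep an unweighted pilot estimator and subtract from it the part of its error that can be predicted from the residuals. Only real matrices are inverted. The use of a growing list of moment conditions is borrowed from Chamberlain (1987) and Newey (1988), and its regularization from Carrasco and Florens (2000). Resmoothing an undersmoothed fit follows Horowitz et al. (2006) and Liu and Yang (2010).

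Section 2 defines the estimators and Section 3 states their properties. Section 4 gives two examples. All proofs are in Appendix A.

## 2. METHODOLOGY

### 2.1 Some notation

Let $\mathbb H$ be a real separable Hilbert space, with its operations written in the ordinary way. For $z\in\mathbb R^q$, $e\in\mathbb H$ and $v\in\mathbb H^q$, put $ze=(z_ke)_k\in\mathbb H^q$ and $z^\top v=\sum_kz_kv_k$. Real matrices act on tuples in the same manner.

We write $v\otimes v$ for the operator $a\mapsto\langle v,a\rangle v$, and $\preceq$ for the order of self-adjoint operators. For $V\succeq0$ let
$$
\|V^{-1/2}v\|^2=\sup_a\{2\langle a,v\rangle-\langle Va,a\rangle\}.
$$
This form is finite exactly on the range of $V^{1/2}$, and it determines $V$. The $L_2$ norm of a map on $[0,1]$ is denoted by $\|\cdot\|_2$.

### 2.2 The model

Let $\mathbf X=(X_1,\dots,X_d)$ and $d_0\le d$. For $j\le d_0$ let $Z_j=(X_k:k\in I_j)$, where $j\notin I_j$. We observe $n$ independent copies of $(\mathbf X,Y)$, with
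$$
Y=\sum_{j=1}^{d_0}Z_j^\top f_j(X_j)+\varepsilon,\qquad \mathrm E(\varepsilon\mid\mathbf X)=0,\tag{2.1}
$$
and $f_j:[0,1]\to\mathbb H^{|I_j|}$.

**(B1)** The law of $\mathbf X$ has a density $p$, bounded away from zero and infinity, with respect to a product probability measure $Q=\prod_kQ_k$ on $[-1,1]^d$. For $j\le d_0$, $Q_j$ is uniform on $[0,1]$ and $\mathrm E(Z_jZ_j^\top)$ is nonsingular.

Discrete and constant predictors are allowed. For a given $j$, which we often suppress, define
$$
P_uF=\int \mathrm E\{F(\mathbf X,\varepsilon)\mid\mathbf X=(u,\mathbf x_{-j})\}\,p(u,\mathbf x_{-j})\prod_{k\ne j}dQ_k(x_k).
$$
This is the conditional mean given $X_j=u$, multiplied by the density of $X_j$. Put $M_j(u)=P_u(Z_jZ_j^\top)$ and $\Sigma(\mathbf X)=\mathrm E(\varepsilon\otimes\varepsilon\mid\mathbf X)$.

**(B2)** For some $\alpha>2$ and each $j\le d_0$, $\sup_uP_u\|\varepsilon\|^\alpha<\infty$.

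After scaling the predictors, (B1) follows from (A0)–(A2) of LPHK, and (B2) from their (A9).

The components need a normalization. Let $\Pi_j$ project each entry of $f_j$ onto $\{0\}$, onto the constants, or onto the affine maps, in $L_2$ with a given bounded positive weight. The constraints (2.5) of LPHK are of this kind. Our target is $\bar f_j=(I-\Pi_j)f_j$, which we assume to be identified:

**(B3)** If $\sum_kZ_k^\top f_k(X_k)=0$ almost surely for square integrable $f_k$, then $\Pi_jf_j=f_j$ for all $j$.

Such tuples are affine, by (A.4) below. Hence (B3) always holds if all affine parts are removed.

We distinguish three cases, according to what is known about the error. Each comes with a linear space $\Psi$ of functions of $e\in\mathbb H$. Below, $w$ ranges over $\mathbb H$.

- **Case (a): only (2.1) is assumed.** The space $\Psi$ consists of the functions $\langle w,e\rangle$.
- **Case (b): $\varepsilon$ is symmetric given $\mathbf X$.** The space $\Psi$ is spanned by $\langle w,e\rangle$ and $\sin\langle w,e\rangle$.
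- **Case (c): $\varepsilon$ is independent of $\mathbf X$.** The space $\Psi$ is spanned by $\langle w,e\rangle$, $\sin\langle w,e\rangle-\mathrm E\sin\langle w,\varepsilon\rangle$ and $\cos\langle w,e\rangle-\mathrm E\cos\langle w,\varepsilon\rangle$.

Let $\mathcal G$ be spanned by the products of a monomial in $\mathbf x$ and one of these generators. Every $g\in\mathcal G$ satisfies $\mathrm E\{g(\mathbf X,\varepsilon)\mid\mathbf X\}=0$. We write $\nabla g$ for the gradient in $e$.

List as $g_1,g_2,\dots$ the products with $w$ in a countable dense set, each divided by $(1+\|w\|)^2$. Then $|g_l|\le2+\|e\|$, $\|\nabla g_l\|\le1$, and $\nabla g_l$ is 1-Lipschitz in $e$.

### 2.3 Estimation of the components

Put
$$
N=\lceil n^{1/5}e^{\sqrt{\log n}}\rceil,\qquad \nu=\lceil\log n\rceil .
$$
Divide $[0,1]$ into $N$ equal bins $B$ with midpoints $x_B$. Singular matrices are inverted in the Moore–Penrose sense.

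*Step 1: a pilot fit.* Fit (2.1) by least squares over maps that are affine on each bin. Denote the fitted components by $\check f_k$ and the residuals by $\check\varepsilon_i$. In case (c), let $\hat g_l$ be $g_l$ with its centering constant replaced by the corresponding average over the $\check\varepsilon_i$. In the other cases let $\hat g_l=g_l$.

*Step 2: a correction in each bin.* Fix $j$ and $B$, and write $Z=Z_j$ and $q=|I_j|$. Define
$$
W=\binom{Z}{N(X_j-x_B)Z},\qquad \check{\mathbb P}_BF=\frac Nn\sum_{i:X_{ij}\in B}F(\mathbf X_i,\check\varepsilon_i),\qquad \hat D_B=\check{\mathbb P}_B(WW^\top).
$$
Let $\hat\zeta(\mathbf x,e)$ consist of the first $q$ entries of $\hat D_B^{-1}We$. Let $\hat u=(\hat u_1,\dots,\hat u_\nu)^\top$, where
$$
\hat u_l=\hat g_l-\big\langle\check{\mathbb P}_B(W\nabla g_l),\hat D_B^{-1}We\big\rangle .\tag{2.2}
$$
The ridge regression of $\hat\zeta$ on $\hat u$ has coefficient
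$$
\hat A=\check{\mathbb P}_B(\hat\zeta\hat u^\top)\big\{\check{\mathbb P}_B(\hat u\hat u^\top)+\nu^{-1}I\big\}^{-1}:\mathbb R^\nu\to\mathbb H^q.\tag{2.3}
$$
If its Hilbert–Schmidt norm exceeds $\nu$, rescale it to have norm $\nu$. Set
$$
\hat\theta_B=\check f_j(x_B)-\hat A\,\check{\mathbb P}_B\hat u .
$$

*Step 3: smoothing.* Let $\hat f_j^\circ=\sum_B\Lambda_B\hat\theta_B$ be the piecewise linear interpolant of the points $(x_B,\hat\theta_B)$, with the two outer pieces extended to $0$ and $1$.

Let $K$ be a continuous symmetric probability density supported on $[-1,1]$. Let $S_hf(x)$ be the intercept of the affine fit to $f$ at $x$, with weight $K((u-x)/h)\,du$ on $[0,1]$. Our estimator is
$$
\hat f_j=(I-\Pi_j)S_{h_j}\hat f_j^\circ .
$$

### 2.4 A version for integrated loss

Let $\beta_1<\beta_2<\cdots$ be the positive roots of $\cos\beta\cosh\beta=1$, and put
$$
\phi_k(x)=\cos\beta_kx+\cosh\beta_kx-\frac{\cosh\beta_k-\cos\beta_k}{\sinh\beta_k-\sin\beta_k}(\sin\beta_kx+\sinh\beta_kx).\tag{2.4}
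$$
These are the classical modes of a free rod (Courant and Hilbert, 1953, Chapter V). They solve $\phi''''=\beta^4\phi$ with $\phi''=\phi'''=0$ at $0$ and $1$. Together with two affine functions $\phi_{-1},\phi_0$ they form an orthonormal basis of $L_2[0,1]$, and
$$
\|f''\|_2^2=\sum_{k\ge1}\beta_k^4\Big\|\int f\phi_k\Big\|^2 .
$$

Let $T_b$ multiply the $k$th coefficient by $t_k(b)$, where $t_k(b)=1$ for $k\le\nu$ and $t_k(b)=(1-\beta_k^2/b^2)_+$ otherwise. Let $\hat\tau$ be $N^{-1}\sum_B\check{\mathbb P}_B\|\hat\zeta-\hat A\hat u\|^2$, truncated to $[1/\nu,\nu]$. Given $L>0$, define
$$
\hat b=\Big(\frac{15\pi Ln}{2\hat\tau}\Big)^{1/5},\qquad \tilde f_j=(I-\Pi_j)T_{\hat b}\hat f_j^\circ .
$$
If $\|\tilde f_j\|_2>n$, rescale $\tilde f_j$ to have norm $n$.

## 3. THEORY

Throughout, one of the cases (a)–(c) holds, and the estimators use the corresponding class $\mathcal G$.

### 3.1 The information operator

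Put $\zeta_x=M_j(x)^{-1}Ze$ and $V_j^0(x)=P_x(\zeta_x\otimes\zeta_x)$. Up to the factor $c_j^{-1}\int K^2$, this is the limit covariance of the leading stochastic term in Section A.3 of LPHK. It takes the product form displayed in their Section 3.4 when $ZZ^\top$ and $\Sigma(\mathbf X)$ are uncorrelated given $X_j=x$.

Define $V_j(x)$ by
$$
\langle V_j(x)a,a\rangle=\inf\{P_xg^2:\ g\in\mathcal G,\ P_x(Z\nabla g)=a\},\qquad a\in\mathbb H^q.\tag{3.1}
$$
Define also, with values in $[0,\infty]$,
$$
\mathcal I_{\mathbf X}(w)=\sup_{\psi\in\Psi}\mathrm E\{2\langle\nabla\psi(\varepsilon),w\rangle-\psi(\varepsilon)^2\mid\mathbf X\},\qquad \mathcal J_x(v)=P_x\,\mathcal I_{\mathbf X}(Z^\top v).
$$
In case (a), $\mathcal I_{\mathbf X}(w)=\|\Sigma(\mathbf X)^{-1/2}w\|^2$. In cases (b) and (c), it is the Fisher information for a shift in the direction $w$, in a variational form like that of Huber (1964).

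The following semicontinuity condition at a point $x$ is used only for bounds from below.

**(R)** Whenever $\mathcal J_x(v)<\infty$, it holds that $h^{-1}\int_{x-h}^{x+h}\{\mathcal J_u(v)-\mathcal J_x(v)\}_+\,du\to0$ as $h\to0$.

**Proposition 1.** *Assume (B1) and (B2).*

(i) *Formula (3.1) defines a trace class operator with $0\preceq V_j(x)\preceq V_j^0(x)$, and $\|V_j(x)^{-1/2}v\|^2=\mathcal J_x(v)$.*

(ii) *In case (a), $V_j(x)=V_j^0(x)$ if and only if for every $a\in\mathbb H^q$ there is $a'\in\mathbb H^q$ such that $\Sigma(\mathbf X)Z^\top a=Z^\top a'$, $P_x$-almost everywhere.*

(iii) *In case (c), $V_j(x)$ is the Kronecker product of $M_j(x)^{-1}$ and an operator $V_\varepsilon$ that depends only on the error law. It equals $V_j^0(x)$ if and only if $\varepsilon$ is Gaussian.*

(iv) *Suppose that $\mathcal I_{\mathbf x}\le C\,\mathcal I_{\mathbf x'}$ for a constant $C$ whenever $\mathbf x$ and $\mathbf x'$ differ only in the $j$th coordinate. Then (R) holds at almost every $x$. In particular this is so in case (c).*

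Part (ii) is an analogue of the criterion of Kruskal (1968). For $Z\equiv1$ it says that equality holds only if $\Sigma(\mathbf X)$ is constant given $X_j=x$.

### 3.2 Asymptotic distributions

Put $\gamma_l=(Ze,g_1,\dots,g_l)$. Let $\mathcal R_j$ be the set of common Lebesgue points in $(0,1)$ of the maps $u\mapsto P_uF$ for
$$
F=ZZ^\top,\qquad F=Z\nabla g_l,\qquad F=\gamma_l\otimes\gamma_l,\qquad l\ge1,\tag{3.2}
$$
the last taken in trace norm. These are countably many bounded maps with values in separable Banach spaces, so $\mathcal R_j$ has full measure. It equals $(0,1)$ if they are continuous. Let $\mu_2=\int t^2K(t)\,dt$.

**Theorem 1.** *Assume (B1)–(B3). Let all $f_j$ be twice continuously differentiable, and let $n^{1/5}h_j\to c_j\in(0,\infty)$.*

(i) *For every $x\in[0,1]$, $\hat f_j(x)-\bar f_j(x)=O_p(n^{-2/5})$.*

(ii) *If $x_j\in\mathcal R_j$ for all $j$, then the sequence $\big(n^{2/5}\{\hat f_j(x_j)-\bar f_j(x_j)\}:j\le d_0\big)$ is tight. Each of its limit laws is Gaussian with independent blocks. The $j$th block has mean $\frac12c_j^2\mu_2\{(I-\Pi_j)f_j''\}(x_j)$ and covariance operator*
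$$
\mathcal C_j\preceq c_j^{-1}\Big(\int K^2\Big)V_j(x_j).\tag{3.3}
$$

(iii) *If in addition (R) holds for the $j$th component at $x_j$, for all $j$, then the sequence converges in law and (3.3) is an equality.*

### 3.3 Exact minimax risk

Let $\mathcal F(L)$ be the set of tuples $f=(f_1,\dots,f_{d_0})$ with absolutely continuous first derivatives such that $\|f_k\|_2^2\le L$ and $\|f_k''\|_2^2\le L$ for all $k$. The law of $(\mathbf X,\varepsilon)$ is held fixed. Put
$$
\tau_j=\int_0^1\operatorname{tr}V_j(x)\,dx,\qquad \mathfrak C_j=(5L)^{1/5}\Big(\frac{2\tau_j}{3\pi}\Big)^{4/5}.
$$

**Theorem 2.** *Assume (B1)–(B3).*

(i) *It holds that*
$$
\limsup_{n\to\infty}\ \sup_{f\in\mathcal F(L)}n^{4/5}\,\mathrm E\|\tilde f_j-\bar f_j\|_2^2\le\mathfrak C_j .
$$

(ii) *Assume that (R) holds at almost every $x$. In case (a), assume also that $\varepsilon$ is Gaussian given $\mathbf X$. Then*
$$
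\liminf_{n\to\infty}\ \inf_{\hat f}\ \sup_{f\in\mathcal F(L)}n^{4/5}\,\mathrm E\|\hat f-\bar f_j\|_2^2\ge\mathfrak C_j ,
$$
*where the infimum is over all estimators, including those that use the law of $(\mathbf X,\varepsilon)$.*

By Proposition 1(iv), in case (c) a single estimator is asymptotically minimax for every error law with a moment of order above two. There $\tau_j=\operatorname{tr}V_\varepsilon\cdot\int_0^1\operatorname{tr}M_j(x)^{-1}dx$.

In case (a), both $\mathfrak C_j$ and (R) depend on the error only through $\Sigma(\cdot)$. Under (R), therefore, no smaller constant is valid for all error laws with that conditional covariance.

## 4. TWO EXAMPLES

**Example 1 (heteroscedastic Gaussian curves).** Let $\mathbb H=L_2[0,1]$ and $Z_j\equiv1$. Let $X_d$ be a nondegenerate binary predictor, and let $\mathcal B$ be a Brownian motion independent of $\mathbf X$. Put $\varepsilon(t)=\mathcal B(t)$ if $X_d=0$ and $\varepsilon(t)=\sigma(t)\mathcal B(t)$ if $X_d=1$. Here $\sigma$ is positive, continuous and nowhere differentiable. Both covariance operators are injective, and so is $V_j^0(x)$.

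We work in case (a). If $\mathcal J_x(v)<\infty$, then $v$ belongs to both Cameron–Martin spaces. Thus $v$ and $v/\sigma$ are absolutely continuous. If $v\ne0$, their ratio $\sigma$ is differentiable almost everywhere on some interval, which is impossible.

Hence $V_j\equiv0$, and the maximal risk of $\tilde f_j$ is $o(n^{-4/5})$. The operator fact behind this is that a parallel sum vanishes when the ranges of the square roots meet only in zero (Fillmore and Williams, 1971). It cannot happen for two invertible covariance matrices.

**Example 2 (the simulation errors of LPHK).** The errors in Section 4.2 of LPHK have the form $\varepsilon=\xi e_0$, with $\xi$ uniform on $[-1,1]$ and $e_0\in\mathbb H$ fixed. Take them independent of $\mathbf X$, and work in case (c).

Linear functions $\psi$ show that $\mathcal I(w)=\infty$ unless $w$ is a multiple of $e_0$. The function $\psi(\xi)=\sum_{k=1}^m\sin\{(2k+\frac12)\pi\xi\}$ has $\mathrm E\psi'(\xi)=m$ and $\mathrm E\psi(\xi)^2=m/2$. So $\mathcal I(e_0)=\infty$ as well. Again $V_j\equiv0$, and for any design satisfying (B1) the maximal risk is $o(n^{-4/5})$.

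## 5. A CONCLUDING REMARK

The results hold for each fixed law of $(\mathbf X,\varepsilon)$. We claim no uniformity over error laws, and $N$ and $\nu$ were chosen for the asymptotic theory only. The user must specify the case, although (a) is always valid, and $\tilde f_j$ uses the radius $L$. We have not treated the supremum norm, nor the exact rate when $V_j\equiv0$.

## APPENDIX A. PROOFS

We fix $j$ and write $V$, $M$, $\Pi$ and $\tau$ without the index. We may assume $\alpha\le4$. Inequalities involving $n$ are meant for all large $n$.

### A.1 Proof of Proposition 1

(i) For $g\in\mathcal G$ put $U_xg=g-\langle P_x(Z\nabla g),\zeta_x\rangle$. The functions admitted in (3.1) are exactly $\langle a,\zeta_x\rangle-U_xg$ with $g\in\mathcal G$.

Let $\eta_x$ be the residual from projecting $\zeta_x$, coordinatewise, onto the closure of $U_x\mathcal G$ in $L_2(P_x)$. Then
$$
V(x)=P_x(\eta_x\otimes\eta_x)\preceq V^0(x),
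$$
with equality if and only if $\zeta_x$ is orthogonal to $U_x\mathcal G$. By dominated convergence the $U_xg_l$ span a dense subspace of $U_x\mathcal G$. Therefore
$$
\eta_x\text{ is an }L_2(P_x)\text{ limit of maps }\ \zeta_x-\sum_{l\le m}a_lU_xg_l,\quad a_l\in\mathbb H^q.\tag{A.1}
$$
In particular, $\operatorname{tr}V(x)$ is an infimum of countably many measurable functions of $x$.

Maximizing first over $g$ with a given value of $P_x(Z\nabla g)$ yields
$$
\sup_{g\in\mathcal G}P_x\{2\langle\nabla g,Z^\top v\rangle-g^2\}=\|V(x)^{-1/2}v\|^2 .\tag{A.2}
$$
Conditioning on $\mathbf X$ shows that the left side is at most $\mathcal J_x(v)$.

For the reverse inequality, note that the supremum defining $\mathcal I_{\mathbf X}$ may be taken over a fixed sequence $\psi_1=0,\psi_2,\dots$ in $\Psi$. Partition the range of $\mathbf X$ into sets $E_1,\dots,E_m$ according to which of $\psi_1,\dots,\psi_m$ is best for $w=Z^\top v$. Since $\mathbf X$ is bounded, the indicators in $\sum_i1_{E_i}(\mathbf x)\psi_i(e)$ can be approximated by polynomials in $L_2\{(1+\|e\|^2)\,dP_x\}$. Letting $m\to\infty$ and using monotone convergence proves that (A.2) equals $\mathcal J_x(v)$.

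(ii) Put $a'=M(x)^{-1}P_x\{Z\,\Sigma(\mathbf X)Z^\top a\}$. For $g=\langle w(\mathbf x),e\rangle$ with a polynomial $w$,
$$
P_x\{\langle Z^\top a,\varepsilon\rangle\,U_xg\}=P_x\langle w(\mathbf X),\Sigma(\mathbf X)Z^\top a-Z^\top a'\rangle .
$$
This vanishes for all $w$ if and only if the stated identity holds with this $a'$. No other $a'$ can satisfy that identity.

(iii) Define $V_\varepsilon$ by $\langle V_\varepsilon a,a\rangle=\inf\{\mathrm E\psi^2:\psi\in\Psi,\ \mathrm E\nabla\psi=a\}$. As in (i), $\mathcal I(w)=\|V_\varepsilon^{-1/2}w\|^2$. Since $M(x)$ is nonsingular, $\mathcal J_x(v)$ is finite exactly when every $v_k$ lies in the range of $V_\varepsilon^{1/2}$. It then equals $\sum_{k,k'}M_{kk'}(x)\langle V_\varepsilon^{-1/2}v_k,V_\varepsilon^{-1/2}v_{k'}\rangle$. This gives the product form.

The operator $V^0(x)$ has the same form with $\Sigma$ in place of $V_\varepsilon$. By the orthogonality criterion in (i), $V_\varepsilon=\Sigma$ if and only if
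$$
\mathrm E\{\langle a,\varepsilon\rangle\psi(\varepsilon)\}=\langle\Sigma a,\mathrm E\nabla\psi(\varepsilon)\rangle\quad\text{for all }a\text{ and }\psi .
$$
Gaussian laws satisfy this identity. Conversely, it forces the characteristic function $\varphi$ of $\langle a,\varepsilon\rangle$ to solve $\varphi'(t)=-t\langle\Sigma a,a\rangle\varphi(t)$.

(iv) By (B1), $\mathcal J_u\le C'\mathcal J_{u'}$ for all $u,u'$. These forms thus have a common domain, on which they define uniformly equivalent separable Hilbert norms. Take a common Lebesgue point of the bounded functions $u\mapsto\mathcal J_u(v)$, for $v$ in a countable dense subset of that domain. By uniform approximation it is a Lebesgue point for every $v$ in the domain. ∎

### A.2 Two lemmas

Let $P_B=N\int_BP_u\,du$. Let $\mathbb P_B$ be $\check{\mathbb P}_B$ with the true errors in place of the residuals. Define $D_B$, $\zeta$, $u$ and $A$ as in Step 2, with $P_B$ and $g_l$ in place of $\check{\mathbb P}_B$ and $\hat g_l$, and without rescaling. Put
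$$
\eta_B=\zeta-Au,\qquad V_B=P_B(\eta_B\otimes\eta_B),\qquad \tau_n=\max\Big(\nu^{-1},\ N^{-1}\sum_B\operatorname{tr}V_B\Big).
$$

By (B1), the matrices $D_B$ and $D_B^{-1}$ are uniformly bounded. The operator $A$ minimizes $P_B\|\zeta-Au\|^2+\nu^{-1}\|A\|_{\rm HS}^2$. Comparison with zero gives $\operatorname{tr}V_B\le C$ and $\|A\|_{\rm HS}^2\le C\nu$. Moreover, on the bin,
$$
\mathrm E(\eta_B\mid\mathbf X)=0,\qquad \|\eta_B\|\le C\nu(1+\|e\|),\qquad P_B(W\nabla u_l)=0 .\tag{A.3}
$$

Suppose that $\|f_k''\|_2^2\le L$ for all $k$. Put
$$
\delta_{k,B}=N^{-3/2}\Big(\int_B\|f_k''\|^2\Big)^{1/2},\qquad \rho_B=\delta_{j,B}+N^{-2},\qquad s_n=(N/n)^{1/2}=n^{-2/5+o(1)}.
$$
Then $N^{-1}\sum_B\delta_{k,B}^2\le LN^{-4}$.

For the event $\mathcal E$ in the next lemma, write $|\xi|_r=(\mathrm E\|\xi\|^r1_{\mathcal E})^{1/r}$. We use two terms.

- A variable $\xi$ is *small* if $\|\xi\|\le\nu^C$ on $\mathcal E$ and $|\xi|_1\le n^{-\kappa}$.
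- It is *negligible* if $|\xi|_2\le\nu^C(\rho_B+n^{-2/5-\kappa})$.

The constants $C,\kappa>0$ may change, but they do not depend on $n$, $B$, $l$ or $f$. Every moment of a small variable decays polynomially in $n$. By Hölder's inequality, the product of a small variable and a variable with $|\cdot|_\alpha\le\nu^Cs_n$ is negligible.

**Lemma A.1.** *There is an event $\mathcal E$, determined by the predictors, with $P(\mathcal E^c)=O(n^{-4})$ and the following properties. On $\mathcal E$, the estimators $\hat f_j$ and $\tilde f_j$ do not depend on which least squares solution is used. For a suitable solution, $\hat\theta_B-f_j(x_B)-\mathbb P_B\eta_B$ is negligible. Also, $\hat\tau-\tau_n$ is small.*

**Lemma A.2.** *Let $x\in\mathcal R_j$ and $0\le h_n\to0$. The average of $\operatorname{tr}\{V_B-V(x)\}_+$ over the bins meeting $[x-h_n,x+h_n]$ tends to zero. Consequently $\limsup_n\tau_n\le\tau$.*

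*Proof of Lemma A.1.* We proceed in five steps.

*1. The Gram matrix.* Write each member of a tuple of square integrable maps $y_k:[0,1]\to\mathbb R^{|I_k|}$ as $y_k^0+y_k^\perp$, where $y_k^0$ is its $L_2$ projection onto the affine maps.

The vector $z_k$ does not involve $x_k$. The terms $z_k^\top y_k^0(x_k)$ and $z_{k'}^\top y_{k'}(x_{k'})$, $k'\ne k$, are affine in $x_k$. Integrating over $x_k$ shows that the terms $z_k^\top y_k^\perp$ are orthogonal in $L_2(Q)$ to each other and to $\sum_kz_k^\top y_k^0$.

Let $\mathcal N$ be the space of affine tuples whose sum vanishes $Q$-almost everywhere. By (B1) and equivalence of norms in finite dimension,
$$
\mathrm E\Big\{\sum_kZ_k^\top y_k(X_k)\Big\}^2\asymp\operatorname{dist}_{L_2}(y,\mathcal N)^2 .\tag{A.4}
$$

Let $\mathbf b(\mathbf x)$ stack, over all pairs $(k,B)$, the blocks $\mathbf b_{k,B}=1\{x_k\in B\}W$, with $W$ formed for the $k$th component. Put
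$$
\hat G=\frac Nn\sum_i\mathbf b(\mathbf X_i)\mathbf b(\mathbf X_i)^\top,\qquad G=\mathrm E\hat G .
$$
Identify piecewise affine tuples with their coefficient vectors. By (A.4), $G$ has kernel $\mathcal N$, and its other eigenvalues are bounded away from zero. Almost surely $\hat G$ vanishes on $\mathcal N$.

Unit vectors in $\mathcal N$ have entries $O(N^{-1/2})$, and $\dim\mathcal N$ is fixed. So the orthogonal projection $P_0$ onto $\mathcal N$ has entries $O(N^{-1})$.

Let $\mathcal E$ be the event that all of the following hold:

- each bin of each $X_k$, $k\le d_0$, contains at most $Cn/N$ observations;
- each pair of bins of two such predictors contains at most $Cn/N^2$ observations;
- $\hat G\mathcal N=0$ and $\|\hat G-G\|\le n^{-1/5}$ in spectral norm.

Entries of $\hat G$ have variance $O(N/n)$ in the diagonal blocks and $O(1/n)$ elsewhere. By Bernstein's inequality, outside an event of probability $O(n^{-4})$ the count bounds hold and all absolute row sums of $\hat G-G$ are $O(Nn^{-1/2}\log n)$. Hence $P(\mathcal E^c)=O(n^{-4})$.

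We work on $\mathcal E$. There $\ker\hat G=\mathcal N$ and $\|\hat G^+\|\le C$. Two least squares solutions have the same residuals and differ by an $\mathbb H$-valued affine tuple with zero sum. Interpolation, $S_h$ and $T_b$ all reproduce affine maps. So (B3) shows that the choice of solution is immaterial.

Write $\hat G=\hat D+\hat O$, where $\hat D$ is block diagonal with uniformly bounded inverse and $\hat O$ has entries $O(N^{-1})$. From $\hat G\hat G^+=\hat G^+\hat G=I-P_0$ we get
$$
\hat G^+=\hat D^{-1}(I-P_0)-\hat D^{-1}\hat O(I-P_0)\hat D^{-1}+\hat D^{-1}\hat O\hat G^+\hat O\hat D^{-1}.
$$
The rows of $\hat O$ have Euclidean norm $O(N^{-1/2})$. Therefore
$$
\hat G^+\text{ has entries }O(1)\text{ in the diagonal blocks and }O(N^{-1})\text{ elsewhere.}\tag{A.5}
$$

*2. The pilot error.* Let $c^*$ have blocks $(f_k(x_B),f_k'(x_B)/N)$. This tangent approximation of $f_k$ has error at most $\delta_{k,B}$ on $B$. Let $r_0$ be the regression map minus $\mathbf b^\top c^*$. We choose the solution $c^*+\Delta+\Delta'$, where
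$$
\Delta=\hat G^+\frac Nn\sum_i\mathbf b(\mathbf X_i)\varepsilon_i,\qquad \Delta'=\hat G^+\frac Nn\sum_i\mathbf b(\mathbf X_i)r_0(\mathbf X_i).
$$
Then $\check\varepsilon_i=\varepsilon_i-r_1(\mathbf X_i)-r_2(\mathbf X_i)$, with $r_1=\mathbf b^\top\Delta$ and $r_2=\mathbf b^\top\Delta'-r_0$. The count bounds and (A.5) give
$$
\|\Delta'_{k,B}\|\le C(\delta_{k,B}+N^{-2}),\qquad \mathbb P_B\|r_2\|^2\le C\rho_B^2 .\tag{A.6}
$$

Independent centered Hilbertian variables satisfy
$$
\mathrm E\Big\|\sum_i\xi_i\Big\|^\alpha\le C\,\mathrm E\Big(\sum_i\|\xi_i\|^2\Big)^{\alpha/2},\tag{A.7}
$$
by symmetrization and the Khintchine–Kahane inequality (Ledoux and Talagrand, 1991). Also, (B2) and Minkowski's inequality, applied conditionally on the $X_{ij}$, show that $\mathbb P_B(1+\|\varepsilon\|)^2$ is bounded in $L_{\alpha/2}$.

By (A.5), the weight of $\varepsilon_i$ in $\Delta_{k,B}$ is at most $C(N1\{X_{ik}\in B\}+1)/n$. Applying (A.7) given the predictors, and then the count bounds, we obtain
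$$
|\Delta_{k,B}|_\alpha\le Cs_n,\qquad \big|\mathbb P_B\|r_1\|^\alpha\big|_1\le Cs_n^\alpha,\qquad |\mathbb P_Bu|_\alpha+|\mathbb P_B\eta_B|_\alpha\le C\nu s_n.\tag{A.8}
$$

Let $\omega$ be a nonrandom vector with real or Hilbertian entries of size $O(N^{-1})$. A dot will denote the product or the inner product, summed over entries. By (A.5), each $\varepsilon_i$ enters $\omega\cdot\Delta$ with a weight of size $O(n^{-1})$ that depends only on the predictors. Thus
$$
|\omega\cdot\Delta|_2\le Cn^{-1/2}.\tag{A.9}
$$

*3. Linearization.* Let $\Phi(\mathbf x,e)$ be real or $\mathbb H$-valued, and bounded on the bin by a constant. Then
$$
\mathbb P_B(\Phi\cdot r_1)=\sum_{k,B'}\hat\omega_{k,B'}\cdot\Delta_{k,B'},\qquad \hat\omega_{k,B'}=\mathbb P_B(\mathbf b_{k,B'}\Phi).
$$
Put $\omega=\mathrm E\hat\omega$. For $k=j$ only $B'=B$ contributes, and $\hat\omega_{j,B}-\omega_{j,B}$ is small.

For $k\ne j$ we have $\omega_{k,B'}=O(N^{-1})$. The variable $N(\hat\omega_{k,B'}-\omega_{k,B'})$ is bounded on $\mathcal E$ and has second moment $O(N^2/n)$, so it is small too. By (A.8), (A.9) and the triangle inequality,
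$$
\mathbb P_B(\Phi\cdot r_1)-P_B(W\Phi)\cdot\Delta_{j,B}\quad\text{is negligible.}\tag{A.10}
$$

Now let $F$ be real, with a bounded Lipschitz gradient in $e$. Since $1<\alpha/2\le2$,
$$
|F(\mathbf x,e-r_1-r_2)-F(\mathbf x,e)+\langle\nabla F(\mathbf x,e),r_1\rangle|\le C(\|r_2\|+\|r_1\|^{\alpha/2}).
$$
Together with (A.6), (A.8) and (A.10), this shows that
$$
\check{\mathbb P}_BF-\mathbb P_BF+P_B(W\nabla F)\cdot\Delta_{j,B}\quad\text{is negligible.}\tag{A.11}
$$

In case (c), apply (A.11) to a scaled sine or cosine, average over the bins, and use (A.9). It follows that the errors in the estimated centering constants are negligible.

The normal equations give $\check{\mathbb P}_B(We)=0$. This has two consequences.

First, $\mathbb P_B(We)=\mathbb P_B\{W(r_1+r_2)\}$. By (A.6) and (A.10), the right side is $D_B\Delta_{j,B}$ up to a negligible term.

Second, $\check{\mathbb P}_B\hat u_l=\check{\mathbb P}_B\hat g_l$ and $\check{\mathbb P}_Bg_l=\check{\mathbb P}_Bu_l$. We may apply (A.11) to $F=u_l$, for which the last term vanishes by (A.3).

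We conclude that
$$
\check f_j(x_B)-f_j(x_B)-\mathbb P_B\zeta\quad\text{and}\quad\check{\mathbb P}_B\hat u-\mathbb P_Bu\quad\text{are negligible.}\tag{A.12}
$$

*4. The ridge coefficient.* Let $\xi$ be the sum of $\|\hat D_B-D_B\|$, of $\|(\check{\mathbb P}_B-P_B)(W\nabla g_l)\|$ over $l\le\nu$, and of the absolute errors in the centering constants. It is small, because the $\nabla g_l$ are bounded and Lipschitz and $\rho_B\le CN^{-3/2}$.

For an observation in the bin,
$$
\|(\hat\zeta,\hat u)(\mathbf X_i,\check\varepsilon_i)-(\zeta,u)(\mathbf X_i,\varepsilon_i)\|\le C\nu\{\|r_1(\mathbf X_i)\|+\|r_2(\mathbf X_i)\|+\xi(1+\|\varepsilon_i\|)\}.
$$
By (A.6), (A.8) and Hölder's inequality, the $\mathbb P_B$-mean square of the right side has $|\cdot|_1\le n^{-\kappa}$.

Next, let $F$ be Hilbert-valued with $\|F\|\le\nu^C(1+\|e\|)^2$. Truncation at $1+\|e\|=t$ gives
$$
|(\mathbb P_B-P_B)F|_1\le\nu^C(t^2s_n+t^{2-\alpha}).
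$$
This is at most $n^{-\kappa}$ for $t=s_n^{-1/4}$.

Combining these two facts by the Cauchy–Schwarz inequality, we find that
$$
\xi'=\|\check{\mathbb P}_B(\hat\zeta\hat u^\top)-P_B(\zeta u^\top)\|_{\rm HS}+\|\check{\mathbb P}_B(\hat u\hat u^\top)-P_B(uu^\top)\|_{\rm HS}+\big|\check{\mathbb P}_B\|\hat\zeta\|^2-P_B\|\zeta\|^2\big|
$$
satisfies $|\xi'|_1\le n^{-\kappa}$.

The inverse in (2.3) has norm at most $\nu$. The rescaling is a projection onto a ball that contains $A$. Hence
$$
\|\hat A-A\|_{\rm HS}\le\min\{2\nu,\ \nu(1+\|A\|_{\rm HS})\xi'\},
$$
and $\hat A-A$ is small.

*5. Conclusion.* By (A.8), $(\hat A-A)\mathbb P_Bu$ is negligible. With (A.12) and $\|\hat A\|_{\rm HS}\le\nu$, this gives the expansion of $\hat\theta_B$. Finally,
$$
\big|\check{\mathbb P}_B\|\hat\zeta-\hat A\hat u\|^2-\operatorname{tr}V_B\big|\le\nu^C(\xi'+\|\hat A-A\|_{\rm HS}).
$$
Averaging over $B$ and truncating shows that $\hat\tau-\tau_n$ is small. ∎

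*Proof of Lemma A.2.* Fix $\epsilon>0$. By (A.1) there is $\eta'=\zeta_x-\sum_{l\le m}a_lU_xg_l$ such that $P_x(\eta'\otimes\eta')$ is within $\epsilon$ of $V(x)$ in trace norm. For $\nu\ge m$ put $\eta''=\zeta-\sum_{l\le m}a_lu_l$.

For each $a$, the vector $A^*a$ minimizes $P_B(\langle a,\zeta\rangle-y^\top u)^2+|y|^2/\nu$ over $y\in\mathbb R^\nu$. Comparing with $y_l=\langle a,a_l\rangle1\{l\le m\}$ gives
$$
V_B\preceq P_B(\eta''\otimes\eta'')+\nu^{-1}\sum_{l\le m}a_l\otimes a_l .
$$

Let $d_B$ be the sum of $N\int_B\|P_uF-P_xF\|\,du$ over the maps (3.2) with $l\le m$. Then
$$
D_B=\operatorname{diag}\{M(x),M(x)/12\}+O(d_B),\qquad P_B(W\nabla g_l)=(P_x(Z\nabla g_l),0)+O(d_B).
$$
So $\|\eta''-\eta'\|\le C_\epsilon d_B\|e\|$ on the bin. Since $\eta'$ is a fixed bounded linear image of $\gamma_m$, the operator $(P_B-P_x)(\eta'\otimes\eta')$ has trace norm at most $C_\epsilon d_B$.

The trace of the positive part is monotone in the operator order. It follows that
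$$
\operatorname{tr}\{V_B-V(x)\}_+\le\epsilon+C_\epsilon(d_B+\nu^{-1}).
$$
The bins in question form a shrinking interval whose closure contains the Lebesgue point $x$. Hence the average of $d_B$ tends to zero, which proves the first assertion. The second follows by taking $h_n=0$ and applying Fatou's lemma to the bounded traces. ∎

We record what the lemmas give for the interpolant. Linear interpolation of $f_j$ has $L_2$ error $O(N^{-2})$, and $\nu^CN^{-2}=o(n^{-2/5})$ for every $C$. Hence, uniformly in $f$,
$$
\hat f_j^\circ=f_j+\Xi+R,\qquad \Xi=\sum_B\Lambda_B\,\mathbb P_B\eta_B,\qquad \mathrm E\|R\|_2^21_{\mathcal E}=o(n^{-4/5}).\tag{A.13}
$$
If $f_j''$ is bounded, then also $\sup_x|R(x)|_2=o(n^{-2/5})$.

The $\mathbb P_B\eta_B$ are centered and uncorrelated, with covariances $(N/n)V_B$. For real $\varphi\in L_2[0,1]$, the Cauchy–Schwarz inequality therefore gives
$$
n\,\mathrm E\Big\|\int\varphi\,\Xi\Big\|^2\le\int\varphi^2\varrho_n,\qquad \varrho_n=\sum_BN\Big(\int|\Lambda_B|\Big)|\Lambda_B|\operatorname{tr}V_B .\tag{A.14}
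$$
Here $\varrho_n\le C$ and $\int\varrho_n\le\tau_n+O(N^{-1})$, since $\int|\Lambda_B|=1/N$ for all but four bins.

The map $\Pi$ is given by finitely many integrals against fixed bounded functions. So $\mathrm E\|\Pi S\Xi\|_2^2=O(n^{-1})$ for any bounded sequence of nonrandom operators $S$ on $L_2[0,1]$.

### A.3 Proof of Theorem 1

Write $h=h_j$. The kernel of $S_h$ is bounded by $Ch^{-1}1\{|u-x|\le h\}$. It equals $h^{-1}K((u-x)/h)$ for $x\in[h,1-h]$.

Thus $h^{-2}(S_hf_j-f_j)$ is uniformly bounded, and it converges to $\mu_2f_j''/2$ on $(0,1)$. Dominated convergence handles its image under $\Pi$, and we obtain the stated mean.

By (A.13) and (A.14), it remains to study
$$
\Xi_j^*=n^{2/5}S_h\Xi(x)=n^{2/5}\sum_B\omega_B\,\mathbb P_B\eta_B,\qquad \omega_B=S_h\Lambda_B(x).
$$
The weights are $O\{(Nh)^{-1}\}$ and vanish unless $|x_B-x|\le h+2/N$. The covariance of $\Xi_j^*$ is $n^{-1/5}N\sum_B\omega_B^2V_B$. Its trace is bounded, which proves (i).

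For $x\in\mathcal R_j$ this covariance equals $\{c_j^{-1}\int K^2+o(1)\}\bar V_n$. Here $\bar V_n$ is a convex combination of the $V_B$ with weights $O\{(Nh)^{-1}\}$. By Lemma A.2,
$$
\bar V_n\preceq V(x)+E_n,\qquad E_n\succeq0,\quad \operatorname{tr}E_n\to0.\tag{A.15}
$$
Since $V(x)$ is of trace class, the second moments of the tails of $\Xi_j^*$ in an orthonormal basis vanish uniformly. Hence $\Xi_j^*$ is tight.

The variable $\Xi_j^*$ is a sum of $n$ independent centered terms. By (A.3) and (B2), their $\alpha$th absolute moments add up to $O\{\nu^\alpha(nh)^{1-\alpha/2}\}=o(1)$.

For $k\ne j$, the two windows jointly have probability $O(h^2)$. By Hölder's inequality, the mean of $(1+\|\varepsilon\|)^2$ times the indicator of that event is $O(h^{2-2/\alpha})$. So the cross-covariance of $\Xi_j^*$ and $\Xi_k^*$ is $O(\nu^2h^{1-2/\alpha})=o(1)$. Lyapunov's theorem for linear functionals, together with (A.15), proves (ii).

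For (iii), fix $a\in\mathbb H^q$. On the bin, $g=\langle a,\eta_B\rangle$ agrees with a member of $\mathcal G$, and $P_B(Z\nabla g)=a$ by (A.3). Integrating (A.2) over $B$ gives
$$
2\langle a,v\rangle\le\langle V_Ba,a\rangle+N\int_B\mathcal J_u(v)\,du .
$$
Take $v=V(x)a$, so that $\mathcal J_x(v)=\langle a,v\rangle$. Average with the weights that define $\bar V_n$ and use (R). This yields $\liminf_n\langle\bar V_na,a\rangle\ge\langle V(x)a,a\rangle$. All limit laws therefore coincide. ∎

### A.4 Proof of Theorem 2

We first note some consequences of (2.4). Put $\chi_k=\phi_k''/\beta_k^2$ for $k\ge1$. These functions are orthonormal, vanish with their first derivatives at $0$ and $1$, and satisfy $\chi_k''=\beta_k^2\phi_k$.

We have $\beta_k=(k+\frac12)\pi+O(e^{-k})$. Both $\phi_k(x)$ and $-\chi_k(x)$ equal
$$
\cos\beta_kx-\sin\beta_kx+O(e^{-\beta_kx}+e^{-\beta_k(1-x)}).
$$
Hence $\phi_k^2$ and $\chi_k^2$ are uniformly bounded, and
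$$
\text{each differs from }1-\sin\{(2k+1)\pi x\}\text{ by }O(k^{-1})\text{ in }L_1[0,1].\tag{A.16}
$$

*Proof of (i).* The final rescaling does not increase the loss, and it makes the contribution of $\mathcal E^c$ of order $n^{-2}$. Put $b=\{15\pi Ln/(2\tau_n)\}^{1/5}$, so that $cn^{1/5}\le b\le C(n\nu)^{1/5}$.

We first replace $\hat b$ by $b$. By Lemma A.1, $\xi=n^{2/5}|\hat b^{-2}-b^{-2}|$ is small. The difference $|t_k(\hat b)-t_k(b)|$ is at most $\beta_k^2n^{-2/5}\xi$, and it vanishes for $\beta_k\ge\max(b,\hat b)$. Therefore
$$
\|(T_{\hat b}-T_b)(f_j+\Xi)\|_2\le C\xi\,(n^{-2/5}+\nu\|\Xi\|_2).
$$
By (A.8) and Hölder's inequality, the right side has $|\cdot|_2=o(n^{-2/5})$. The same is true of $\|T_{\hat b}R\|_2\le\|R\|_2$.

It remains to bound the mean square of $(I-\Pi)(T_bf_j-f_j+T_b\Xi)$. The part $\Pi T_b\Xi$ was treated after (A.14). Since $1-t_k(b)\le\beta_k^2/b^2$ and $t_k(b)=1$ for $k\le\nu$, any fixed $\varphi\in L_2$ satisfies
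$$
\Big\|\int\varphi\,(T_bf_j-f_j)\Big\|^2\le Lb^{-4}\sum_{k>\nu}\Big(\int\varphi\phi_k\Big)^2=o(n^{-4/5}).
$$
So $\Pi$ may be dropped.

The squared bias is at most $Lb^{-4}$. By (A.16) and the orthogonality of the sines, $\sum_kt_k(b)^2(\phi_k^2-1)$ has $L_1$ norm $O(b^{1/2})$. Also $\sum_kt_k(b)^2=8b/(15\pi)+O(\nu)$. Thus (A.14) gives
$$
\mathrm E\|T_bf_j-f_j+T_b\Xi\|_2^2\le\frac L{b^4}+\frac{8b\tau_n}{15\pi n}+o(n^{-4/5})=(5L)^{1/5}\Big(\frac{2\tau_n}{3\pi n}\Big)^{4/5}+o(n^{-4/5}).
$$
All bounds are uniform over $\mathcal F(L)$. Lemma A.2 completes the proof.

*Proof of (ii).* We may assume $\tau>0$. We use a localized version of Pinsker's prior and the van Trees inequality (Gill and Levit, 1995). As there is no error density, we prove the required form of that inequality directly.

*1. Choice of directions.* Fix a small $\epsilon>0$. For almost every $x$, choose finitely many orthonormal eigenvectors $v_l$ of $V(x)$, with eigenvalues $\lambda_l>0$, such that $\sum_l\lambda_l\ge\operatorname{tr}V(x)-\epsilon$. Proposition 1 gives $\mathcal J_x(v_l)=1/\lambda_l$.

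By (R) and Lebesgue's differentiation theorem, all short enough intervals $U$ centered at $x$ satisfy
$$
\frac1{|U|}\int_U\mathcal J_u(v_l)\,du\le\frac{1+\epsilon}{\lambda_l},\qquad \frac1{|U|}\int_U\operatorname{tr}V\le\sum_l\lambda_l+2\epsilon .\tag{A.17}
$$
Vitali's covering theorem provides finitely many disjoint intervals of this kind, with their vectors $v_{U,l}$ and numbers $\lambda_{U,l}$, such that
$$
\tau':=\sum_{U,l}|U|\lambda_{U,l}\ge\tau-C\epsilon .
$$

*2. The prior.* Put $b^5=(1-\epsilon)15\pi Ln/(2\tau')$. Let $\chi_k^U$ be $\chi_k$ transplanted to $U$, normalized in $L_2$ and extended by zero.

For $\iota=(U,l,k)$ put $e_\iota=\chi_k^Uv_{U,l}$, $\lambda_\iota=\lambda_{U,l}$ and $\beta_\iota=\beta_k/|U|$. The $e_\iota$ are orthonormal. Their second derivatives are orthogonal, with norms $\beta_\iota^2$.

Keep the $O(b)$ indices with $\epsilon b\le\beta_\iota<b$. For these, $k\to\infty$ uniformly. By (A.16) and boundedness, $\int\chi_k^2\varphi\to\int\varphi$ for every integrable $\varphi$. So (A.17) gives
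$$
\int_U\chi_k^U(u)^2\mathcal J_u(v_{U,l})\,du\le(1+2\epsilon)/\lambda_\iota .\tag{A.18}
$$

Let the $\vartheta_\iota$ be independent, with a common compactly supported $C^1$ density that has mean $0$, variance $1$ and Fisher information at most $1+2\epsilon$. Set all other components to zero and put
$$
f_j=\sum_\iota\theta_\iota e_\iota,\qquad \theta_\iota=\sigma_\iota\vartheta_\iota,\qquad \sigma_\iota^2=\frac{\lambda_\iota}n\Big(\frac{b^2}{\beta_\iota^2}-1\Big)=O(n^{-1}).
$$
Then $\|f_j\|_2^2=O(n^{-4/5})$ surely. A Riemann sum gives
$$
\mathrm E\|f_j''\|_2^2\le\frac{\tau'b^5}{\pi n}\int_0^1(t^2-t^4)\,dt+o(1)=(1-\epsilon)L+o(1),
$$
and the variance of $\|f_j''\|_2^2$ is $O(b^{-1})$. So the prior probability of $\mathcal F(L)$ tends to one.

Any estimator may be projected onto a ball of radius $O(n^{-2/5})$ that contains every $\bar f_j$ in the support of the prior. After this, the complement of $\mathcal F(L)$ contributes $o(n^{-4/5})$ to the Bayes risk. Also $\mathrm E\|\Pi f_j\|_2^2=O(n^{-1})$ by Bessel's inequality. The minimax risk is therefore at least
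$$
\sum_\iota\inf_{\hat\theta}\mathrm E(\hat\theta-\theta_\iota)^2-o(n^{-4/5}).\tag{A.19}
$$

*3. Scores.* Fix $\iota$ and put $y(\mathbf X)=Z^\top e_\iota(X_j)$. By (A.2) and homogeneity, $|P_u\langle\nabla g,Z^\top v\rangle|^2\le\mathcal J_u(v)P_ug^2$ whenever $\mathcal J_u(v)$ is finite. With (A.18), this gives
$$
|\mathrm E\langle\nabla g,y(\mathbf X)\rangle|^2\le(1+2\epsilon)\lambda_\iota^{-1}\,\mathrm Eg^2,\qquad g\in\mathcal G .
$$
By the Riesz theorem there is $\ell$ in the $L_2$ closure of $\mathcal G$ such that
$$
\mathrm E(g\ell)=\mathrm E\langle\nabla g,y(\mathbf X)\rangle\ \text{ for all } g\in\mathcal G,\qquad \mathrm E\ell^2\le(1+2\epsilon)/\lambda_\iota .
$$
We have $\mathrm E(\ell\mid\mathbf X)=0$. Since monomials determine conditional means, $\mathrm E\{\psi(\varepsilon)\ell\mid\mathbf X\}=\mathrm E\{\langle\nabla\psi(\varepsilon),y(\mathbf X)\rangle\mid\mathbf X\}$ for $\psi\in\Psi$. We claim that, for every $w\in\mathbb H$,
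$$
\mathrm E(\ell\,e^{\mathrm i\langle w,\varepsilon\rangle}\mid\mathbf X)=\mathrm i\langle w,y(\mathbf X)\rangle\,\mathrm E(e^{\mathrm i\langle w,\varepsilon\rangle}\mid\mathbf X).\tag{A.20}
$$

In case (c) this is immediate. In case (b) the imaginary parts agree for the same reason. Both real parts vanish by symmetry, because $\ell$ is a limit of odd functions of $\varepsilon$.

In case (a) the errors are Gaussian, so every $g\in\mathcal G$ satisfies
$$
\mathrm E(g\,e^{\mathrm i\langle w,\varepsilon\rangle}\mid\mathbf X)=\mathrm i\,\mathrm E(g\langle w,\varepsilon\rangle\mid\mathbf X)\,\mathrm E(e^{\mathrm i\langle w,\varepsilon\rangle}\mid\mathbf X).
$$
This identity passes to the limit $\ell$, and $\mathrm E(\ell\langle w,\varepsilon\rangle\mid\mathbf X)=\langle w,y(\mathbf X)\rangle$. This proves (A.20).

*4. The information inequality.* Let $\pi_\iota$ be the density of $\theta_\iota$, and put
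$$
S=-\frac{\pi_\iota'}{\pi_\iota}(\theta_\iota)-\sum_{i=1}^n\ell(\mathbf X_i,\varepsilon_i).
$$
Multiply $S$ by $\exp(\mathrm i\sum_i\langle w_i,Y_i\rangle)$, and take the mean given the predictors and the other coefficients. By integration by parts, the first term of $S$ contributes $\mathrm i\sum_i\langle w_i,y(\mathbf X_i)\rangle$ times the conditional mean of the exponential. By (A.20), the sum contributes the opposite amount.

A finite signed measure on a separable Hilbert space is determined by its characteristic functional. Hence $S$ has conditional mean zero given the data.

Since $\mathrm E(S\theta_\iota)=1$, every square integrable estimator satisfies $\mathrm E\{S(\theta_\iota-\hat\theta)\}=1$. Also $\mathrm ES^2\le(1+2\epsilon)(\sigma_\iota^{-2}+n/\lambda_\iota)$. The Cauchy–Schwarz inequality gives
$$
\mathrm E(\hat\theta-\theta_\iota)^2\ge\frac{\lambda_\iota}{(1+2\epsilon)n}\Big(1-\frac{\beta_\iota^2}{b^2}\Big).
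$$
So the sum in (A.19) is at least
$$
\frac{1+o(1)}{1+2\epsilon}\cdot\frac{\tau'b}{\pi n}\int_\epsilon^1(1-t^2)\,dt .
$$
Substitute the value of $b$, multiply by $n^{4/5}$, and let $n\to\infty$ and then $\epsilon\to0$. This gives the lower bound $\mathfrak C_j$. ∎
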